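\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\jac}{\mathrm{Jac}\,}
\newcommand{\lip}{\mathrm{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A converse to the path differentiability of ODE flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marx and Pauwels proved that a Lipschitz, path differentiable vector field has a path differentiable flow. We ask whether the hypothesis can be recovered from the conclusion. Our main result concerns the equation $\dot X=F(X)+c$, where $F$ is $K$-Lipschitz on $\RR^p$, and its state at a single time $T$, seen as a function of the initial condition and of the bias $c$. Path differentiability of this map implies that of $F$, for every such $F$, exactly when $p=1$, or $p=2$ and $KT\le 2\pi$, or $p\ge 3$ and $KT<2\pi$. Past the threshold, in dimension three, the Clarke Jacobian of $F$ can be the same nontrivial segment at every point. For equations without parameters, we characterize path differentiable flows up to a change of variables, and we show that $F$ is path differentiable if and only if all its $C^1$ perturbations have path differentiable flows. We also obtain converses, valid at every horizon, for the sensitivity inclusion and for the costs of the biased equation.
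\end{abstract}

\section{Introduction}

\subsection{General context}

Let $F\colon\RR^p\to\RR^p$ be $K$-Lipschitz, and let $\phi(x,t)=\phi_t(x)$ be the value at time $t\in\RR$ of the solution to
\begin{equation}\label{eq:ode}
\dot X(t)=F(X(t)),\qquad X(0)=x.
\end{equation}
A locally Lipschitz map is \emph{path differentiable} when its Clarke Jacobian obeys the chain rule along absolutely continuous curves. Many convergence proofs for nonsmooth gradient methods rest on this property \cite{BP}. Marx and Pauwels \cite{MP} showed that it passes from $F$ to $\phi$, and they derived from this a nonsmooth adjoint method.

An optimization method sees the vector field only through the flow, and integration in time can remove singularities. One may therefore suspect that a larger class of vector fields would serve equally well. This paper determines to what extent this is so.

\subsection{From the flow back to the vector field}

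We start with equations which have no parameter.
\begin{center}
Which Lipschitz vector fields have a path differentiable flow?
\end{center}
Some of them are not path differentiable (Section \ref{sec:example}). Theorem \ref{th:conjugacy} shows that this is always a matter of coordinates: the flow is path differentiable if and only if a path differentiable, bi-Lipschitz change of variables turns $F$ into a path differentiable field. Theorem \ref{th:perturbation} shows that the gain is also fragile. If $F$ is not path differentiable, then for each $T>0$ there is a compactly supported $C^1$ field $G$ such that the time $T$ map of $F+G$ is not path differentiable. Among classes of Lipschitz fields which are stable under such perturbations, the class used in \cite{MP} is thus the largest possible one.

\subsection{Flows and integral costs with a bias}

In applications one does not observe all $C^1$ perturbations of a field. One has finitely many parameters and a fixed horizon $T$. The simplest parameter, present in neural ODE models \cite{Chen}, is an additive bias $c\in\RR^p$:
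\begin{equation}\label{eq:bias}
\dot X(t)=F(X(t))+c,\qquad X(0)=x.
\end{equation}
We write $\psi_t(x,c)=X(t)$. Note that $Z=X-x$ solves $\dot Z=F(Z+x)+c$ with $Z(0)=0$, so that $(x,c)$ may also be viewed as the parameter of an equation with a fixed initial condition. Our main question is the following.
\begin{center}
Can path differentiability of $F$ be read from the single map $\psi_T$?
\end{center}
Theorem \ref{th:main} gives a complete answer. Path differentiability of $\psi_T$ implies that of $F$, for all $K$-Lipschitz fields on $\RR^p$, if and only if
\begin{equation}\label{eq:range}
p=1,\qquad\text{or}\qquad p=2\text{ and }KT\le2\pi,\qquad\text{or}\qquad p\ge3\text{ and }KT<2\pi.
\end{equation}
The obstruction is a resonance. If the Jacobian of $F$ drifts slowly from one scale to the next, among matrices which generate a full turn in time $T$, then $\psi_T$ does not register the drift. The loss of information can be severe. For $p\geq 3$ and any $KT>2\pi$, the map $\psi_T$ can be path differentiable while the Clarke Jacobian of $F$ is a constant nontrivial segment (Proposition \ref{prop:wild}).

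The other conclusions of \cite{MP} have converses with no restriction on the horizon. The sensitivity inclusion of \eqref{eq:bias} gives a conservative Jacobian only if $F$ is path differentiable (Proposition \ref{prop:sensitivity}). Likewise, $F$ is path differentiable as soon as all linear integral and terminal costs are (Corollary \ref{cor:costs}). If only integral costs are used, a threshold reappears, and $2\pi$ is replaced by the least modulus of a nonzero root of $e^z=1+z$, which is about $7.75$.

\subsection{Related work}

Path differentiable functions go back to Valadier \cite{Val} and to Borwein and Moors \cite{BM}, and conservative Jacobians are due to Bolte and Pauwels \cite{BP}. Flows were known to inherit semismoothness \cite{PS} and lexicographic smoothness \cite{KB} before \cite{MP}. Conservative calculus now also covers implicit functions \cite{BLPS}, integrals \cite{BLP}, monotone inclusions \cite{BPS} and adjoint states in definable parametric optimization \cite{BPT}. These results go from the data to the solution, and we know of no earlier converse for path differentiable flows. The theorem of \cite{BLPS}, applied to the equation $\psi_T(x,c)=x$, would give one for small $KT$. It requires invertibility of all the partial generalized Jacobians in $c$. Our argument uses only Jacobians at equilibria, and this is how it reaches the optimal range.

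In the smooth setting, a $C^r$ flow need not have a $C^r$ generator, but it has one after a $C^r$ change of variables. This was proved locally by Dorroh \cite{Dor} and globally by Hart \cite{Hart}. Theorem \ref{th:conjugacy} transposes the averaging argument behind these results.

The constant $2\pi$ is that of Yorke's theorem \cite{Yorke}: a nonconstant periodic orbit of a $K$-Lipschitz field has period at least $2\pi/K$. We need the equality case, which we extract from the proof by Wirtinger's inequality of Busenberg, Fisher and Martelli \cite{BFM}. For linear equations, the resonance is the one familiar from sampled control systems \cite{KHN}. Our counterexamples use two classical devices, namely interpolation of matrices on a logarithmic scale, as in John's spiral \cite{John}, and functions of vanishing mean oscillation \cite{Sar}.

\subsection{Organization}

Section \ref{sec:notation} fixes the notation, recalls the results of \cite{MP} and gives a first example. Section \ref{sec:prelim} collects calculus rules and an identity satisfied along curves of equilibria. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:free} treats equations without parameters, and Section \ref{sec:consequences} treats the sensitivity inclusion and the costs. Section \ref{sec:conclusion} lists some open questions. Three elementary lemmas are postponed to Appendix \ref{sec:appendix}.

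\section{Notation and definitions}\label{sec:notation}

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean norm and for the associated operator norm. The best Lipschitz constant of $f$ is $\lip(f)$, and $f$ is $K$-Lipschitz if $\lip(f)\le K$. A \emph{curve} is an absolutely continuous map on a compact interval. For a locally Lipschitz $f\colon\RR^p\to\RR^q$, we let $J^b_f(x)$ be the set of limits of $\jac f(x_k)$, where $x_k\to x$ and $f$ is differentiable at $x_k$. This set valued map has a closed graph. The Clarke Jacobian $J^c_f(x)$ is the convex hull of $J^b_f(x)$ \cite[Section 2.6]{Clarke}.

\paragraph{Path differentiability and strict directions.}

\begin{definition}[Conservative Jacobian, \cite{BP}]
A locally bounded map $D\colon\RR^p\rightrightarrows\RR^{q\times p}$ with nonempty values and closed graph is conservative for $f$ if, for every curve $\gamma$ and almost every $r$,
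\[
(f\circ\gamma)'(r)=A\dot\gamma(r)\qquad\text{for all }A\in D(\gamma(r)).
\]
The map $f$ is path differentiable if $J^c_f$ is conservative for $f$.
\end{definition}

Maps of class $C^1$ are path differentiable, and the property is preserved by sums, concatenation and composition \cite{BP}. We will use a reformulation in the spirit of \cite{Val,BM}.

\begin{definition}[Strict direction]
A vector $v$ is a strict direction for $f$ at $x$, with derivative $w$, if
\[
\frac{f(y+sv)-f(y)}{s}\longrightarrow w\qquad\text{as }y\to x\text{ and }s\downarrow0.
\]
\end{definition}

Replacing $y$ by $y-sv$ shows that negative values of $s$ may then be allowed as well.

\begin{lemma}\label{lem:strict}
For a locally Lipschitz map $f$, the following are equivalent:
\begin{itemize}
\item[(a)] $v$ is a strict direction for $f$ at $x$, with derivative $w$;
\item[(b)] $Av=w$ for all $A\in J^c_f(x)$;
\item[(c)] $\jac f(y)v\to w$ as $y\to x$ within some set of full measure.
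\end{itemize}
Hence $f$ is path differentiable if and only if, for every curve $\gamma$, the vector $\dot\gamma(r)$ is a strict direction for $f$ at $\gamma(r)$ for almost every $r$.
\end{lemma}

\begin{proof}
Under (a), $\jac f(y)v\to w$ as $y\to x$ through all points of differentiability, which gives (b). Since Jacobians are locally bounded, (b) implies (c). Assume (c). By Fubini's theorem, for almost every $y$, the difference quotient is an average over $[y,y+sv]$ of values of $(\jac f)v$ taken in the given set. It is therefore uniformly close to $w$ for $y$ near $x$ and $s$ small, and the bound extends to every such $y$ by continuity. For the last assertion, note that if $\dot\gamma(r)$ is a strict direction with derivative $w$, then $(f\circ\gamma)'(r)=w$.
\end{proof}

\paragraph{Dynamical systems.}
We recall the results whose converses we study. They are Theorems 1 and 2 and Corollaries 1 and 2 of \cite{MP}.

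\begin{theorem}[Marx and Pauwels]\label{th:MP}
Let $F$ be Lipschitz and path differentiable, and let $T>0$.
\begin{itemize}
\item[(i)] The flow $\phi$ is path differentiable.
\item[(ii)] The values $V(T)$ of the solutions to $\dot V\in J^c_F(\phi_t(x))V$, $V(0)=I$, form a conservative Jacobian for $\phi_T$.
\item[(iii)] If $\ell,\ell_T\colon\RR^p\to\RR$ are path differentiable, so is $x\mapsto\int_0^T\ell(\phi_t(x))\,dt+\ell_T(\phi_T(x))$.
\end{itemize}
\end{theorem}

Negative times in (i) are reached by composing with a flow map of $-F$. The theorem also applies to \eqref{eq:bias}, because $(x,c)\mapsto(\psi_t(x,c),c)$ is the flow of the field
\begin{equation}\label{eq:extended}
(x,c)\mapsto(F(x)+c,0).
\end{equation}

To treat terminal and integral costs together, we fix a finite positive measure $\mu$ on $[0,T]$, of total mass $\bar\mu$, and set
\[
\psi_\mu=\int\psi_t\,d\mu(t),\qquad m_t(\lambda)=\int_0^te^{s\lambda}\,ds,\qquad m_\mu=\int m_t\,d\mu(t).
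\]
The functions $m_t$ and $m_\mu$ are entire, so they can be evaluated at square matrices. The Dirac mass at $T$ gives back $\psi_T$ and $m_T(\lambda)=(e^{T\lambda}-1)/\lambda$. The zeros of $m_T$ are the numbers $2\pi ik/T$, where $k$ is a nonzero integer.

\subsection{Failure of the literal converse}\label{sec:example}

Let $g\colon\RR\to\RR$ be a Lipschitz function with $J^c_g(y)=[-1,1]$ for all $y$, such as the one in Lemma \ref{lem:vmo}. The field $F(x_1,x_2)=(1,g(x_1))$ is not path differentiable, since $(1,0)$ is nowhere a strict direction. Its flow
\[
\phi_t(x_1,x_2)=\Big(x_1+t,\ x_2+\int_{x_1}^{x_1+t}g(y)\,dy\Big)
\]
is nevertheless $C^1$. The trajectories cross the singularities and average them out. To detect a singularity, one has to stop the trajectory on it, and a bias makes this possible.

\section{Preliminary results}\label{sec:prelim}

The first lemma gathers calculus rules. Variants of (ii) and (iii) appear in \cite{BLPS} and \cite{BLP}.

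\begin{lemma}\label{lem:calculus}
The following maps are path differentiable:
\begin{itemize}
\item[(i)] a map $f$ such that $\lip(f-f_n)\to0$, with each $f_n$ path differentiable;
\item[(ii)] the inverse of a path differentiable, bi-Lipschitz homeomorphism $h$ of $\RR^p$;
\item[(iii)] the integral $\int_0^\tau f_s\,ds$, where $f_s(x)$ is continuous in $(s,x)$ and the $f_s$ are path differentiable with a common Lipschitz constant;
\item[(iv)] a locally Lipschitz map $f$ which is $C^1$ outside a proper affine subspace $M$, provided that, for each $x\in M$ and each $v$ parallel to $M$, the vector $\jac f(y)v$ has a limit as $y\to x$, $y\notin M$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:strict} throughout.

(i) The difference quotients of $f_n$ converge uniformly to those of $f$. A direction which is strict for every $f_n$ is thus strict for $f$.

(ii) Every curve has the form $h\circ\gamma$ for some curve $\gamma$. For almost every $r$, we have $h(y+s\dot\gamma(r))=h(y)+s(h\circ\gamma)'(r)+o(s)$ as $(y,s)\to(\gamma(r),0)$. Applying the Lipschitz map $h^{-1}$ shows that $(h\circ\gamma)'(r)$ is strict for $h^{-1}$ at $h(\gamma(r))$.

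(iii) The set of $(r,s)$ such that $\dot\gamma(r)$ is strict for $f_s$ at $\gamma(r)$ is measurable, because Cauchy's criterion can be tested on rational points and steps. By Fubini's theorem, for almost every $r$, the direction $\dot\gamma(r)$ is strict for almost every $f_s$. We conclude by dominated convergence.

(iv) Almost every point $r$ of $\gamma^{-1}(M)$ is not isolated in this set, so $\dot\gamma(r)$ is parallel to $M$. It is then strict by criterion (c). Outside $M$, all directions are strict.
\end{proof}

For a measurable $J\colon[0,T]\to\RR^{p\times p}$ bounded by $K$, let $V_J$ be the solution to
\begin{equation}\label{eq:variational}
\dot V(t)=J(t)V(t)+\begin{pmatrix}0&I\end{pmatrix},\qquad V(0)=\begin{pmatrix}I&0\end{pmatrix}\in\RR^{p\times2p},
\end{equation}
and put $\mathcal V_\mu(J)=\int V_J(t)\,d\mu(t)$. By Gr\"onwall's inequality, $\mathcal V_\mu$ is continuous for the $L^1$ norm on this set of functions. If $F$ is $C^1$ and $X$ solves \eqref{eq:bias}, then $\jac\psi_\mu(x,c)=\mathcal V_\mu(\jac F\circ X)$. For a constant matrix $A$, we have $V_A(t)=(e^{tA}\ \ m_t(A))$ and $e^{tA}=I+m_t(A)A$. Therefore
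\begin{equation}\label{eq:constant}
\mathcal V_\mu(A)\begin{pmatrix}v\\-w\end{pmatrix}=\bar\mu v+m_\mu(A)(Av-w)\qquad\text{for all }v,w\in\RR^p.
\end{equation}

\begin{lemma}[Linearization at an equilibrium]\label{lem:linearization}
If $F$ is Lipschitz and differentiable at $x$ with Jacobian $A$, then $\psi_\mu$ is differentiable at $(x,-F(x))$ with Jacobian $\mathcal V_\mu(A)$. In particular, if $F(x)=0$, then $\jac\phi_T(x)=e^{TA}$.
\end{lemma}

\begin{proof}
Let $Y(t)=\psi_t(x+y,-F(x)+d)-x$ and $\delta=\|y\|+\|d\|$. Gr\"onwall's inequality gives $Y=O(\delta)$ on $[0,T]$. Hence $\dot Y=AY+d+o(\delta)$, and $Y(t)=e^{tA}y+m_t(A)d+o(\delta)$, uniformly on $[0,T]$.
\end{proof}

Testing the chain rule along curves of equilibria now gives a spectral criterion.

\begin{proposition}\label{prop:identity}
Let $F$ be Lipschitz, assume that $\psi_\mu$ is path differentiable, and let $\gamma$ be a curve in $\RR^p$. For almost every $r$, the vectors $x=\gamma(r)$, $v=\dot\gamma(r)$ and $w=(F\circ\gamma)'(r)$ satisfy:
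\begin{itemize}
\item[(i)] $(v,-w)$ is a strict direction for $\psi_\mu$ at $(x,-F(x))$, with derivative $\bar\mu v$;
\item[(ii)] $m_\mu(A)(Av-w)=0$ for every $A\in J^b_F(x)$.
\end{itemize}
In particular, if no matrix in the range of $J^b_F$ has an eigenvalue which is a zero of $m_\mu$, then $F$ is path differentiable.
\end{proposition}

\begin{proof}
The map $\Gamma=(\gamma,-F\circ\gamma)$ is a curve, and $\psi_\mu\circ\Gamma=\bar\mu\gamma$. This gives (i), by Lemma \ref{lem:strict}. Let $A=\lim\jac F(x_k)$ with $x_k\to x$. Lemma \ref{lem:linearization} at the points $x_k$ shows that $\mathcal V_\mu(A)\in J^b_{\psi_\mu}(x,-F(x))$. By (i), this matrix sends $(v,-w)$ to $\bar\mu v$, and \eqref{eq:constant} gives (ii). Under the spectral assumption, $m_\mu(A)$ is invertible. Thus $Av=w$ for all $A\in J^b_F(x)$, and then for all $A\in J^c_F(x)$.
\end{proof}

\section{Path differentiability of the vector field}\label{sec:main}

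We can now state the main result.

\begin{theorem}\label{th:main}
Let $p\ge1$ and $K,T>0$. The following are equivalent:
\begin{itemize}
\item[(a)] every $K$-Lipschitz field $F$ on $\RR^p$ for which $\psi_T$ is path differentiable is itself path differentiable;
\item[(b)] $p=1$, or $p=2$ and $KT\le2\pi$, or $p\ge3$ and $KT<2\pi$.
\end{itemize}
\end{theorem}

The two implications are proved in Sections \ref{sec:positive} and \ref{sec:negative}.

\subsection{Up to the threshold}\label{sec:positive}

\begin{proof}[Proof that (b) implies (a)]
The eigenvalues of the matrices in $J^b_F(x)$ have modulus at most $K$, and they are real when $p=1$. If $p=1$ or $KT<2\pi$, none of them is a zero of $m_T$, and Proposition \ref{prop:identity} applies.

There remains the case $p=2$, $KT=2\pi$, where the spectral criterion may fail. Rescaling time and the bias, we assume $K=1$ and $T=2\pi$. Fix a curve $\gamma$ and a triple $(x,v,w)$ satisfying Proposition \ref{prop:identity}(i). By Lemma \ref{lem:strict}, it suffices to show that
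\[
q(y,s)=\frac{F(y+sv)-F(y)}{s}
\]
has a single cluster value as $y\to x$ and $s\downarrow0$.

Take $x_n\to x$ and $s_n\downarrow0$ such that $q(x_n,s_n)$ converges. Along a subsequence, the $1$-Lipschitz fields
\[
G_n(y)=\frac{F(x_n+s_ny)-F(x_n)}{s_n}
\]
converge locally uniformly to a $1$-Lipschitz field $G$. We have $G(0)=0$ and $G(v)=\lim q(x_n,s_n)$. The biased flow of $G_n$ is
\[
\psi^{G_n}_T(y,c)=\frac{\psi_T(x_n+s_ny,\,-F(x_n)+s_nc)-x_n}{s_n},
\]
and it converges pointwise to $\psi^G_T$ by Gr\"onwall's inequality. Since $(v,-w)$ is a strict direction for $\psi_T$ with derivative $v$, we obtain
\[
\psi^G_T(y+sv,\,c-sw)=\psi^G_T(y,c)+sv\qquad\text{for all }y,c\in\RR^2,\ s\in\RR.
\]
Choose $c=sw-G(y+sv)$. The left hand side is then evaluated at an equilibrium and equals $y+sv$. Hence $\psi^G_T(y,c)=y$. In other words, the trajectory of $G+c$ through $y$ is $2\pi$-periodic. Its initial velocity is $G(y)-G(y+sv)+sw$.

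Let $W$ be the set of $y$ such that $s\mapsto G(y+sv)-sw$ is not constant. It is open and invariant under translations along $v$. For $y\in W$, one of the periodic trajectories just found is nonconstant. By Lemma \ref{lem:circle}, $y$ lies on the boundary of a disc on which $G$ is affine with linear part $\pm R$, where $R$ is the rotation by $\pi/2$. If $G$ is differentiable at $y$, this forces $\jac G(y)=\pm R$. Thus $\jac G=\zeta R$ almost everywhere on $W$, with $\zeta$ taking the values $\pm1$. Writing $G=(G^1,G^2)$, we have, in the sense of distributions on $W$,
\[
\partial_1\zeta=-\partial_2\partial_1G^1=0,\qquad\partial_2\zeta=\partial_1\partial_2G^2=0.
\]
So $G$ is affine, with linear part $\pm R$, on each connected component of $W$.

If $0\in W$, the line $\RR v$ lies in one component and $G(v)=\pm Rv$. If $0\notin W$, then $G(v)=w$. The cluster set of $q$ is therefore contained in $\{w,Rv,-Rv\}$. On the other hand, it is the decreasing intersection, as $\varepsilon\downarrow0$, of the compact connected sets $\overline{q(B(x,\varepsilon)\times(0,\varepsilon))}$. It is thus connected, and it is a single point.
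\end{proof}

\subsection{Resonant vector fields}\label{sec:negative}

The next proposition, applied with the Dirac mass at $T$ and $\lambda=2\pi i/T$, provides a counterexample whenever (b) fails. It completes the proof of Theorem \ref{th:main}.

\begin{proposition}\label{prop:resonant}
Let $\lambda$ be a nonreal zero of $m_\mu$. Assume that $p=2$ and $K>|\lambda|$, or that $p\ge3$ and $K\ge|\lambda|$. Then there is a $K$-Lipschitz field $F$ on $\RR^p$ which is not path differentiable and for which $\psi_\mu$ is path differentiable. When $p=2$, $\psi_\mu$ is even $C^1$.
\end{proposition}

\begin{proof}
An example in $\RR^3$ extends to higher dimensions as $(x,x')\mapsto(F(x),0)$, so we assume $p\in\{2,3\}$. Write $\lambda=\alpha+i\omega$, and note that $m_\mu(\bar\lambda)=0$.

\emph{Step 1: a path of resonant matrices.} We choose a smooth path of matrices $A(s)$, $s\in[0,1]$, a unit vector $v$ and a smooth map $\Theta\colon\RR^p\to\RR^p$. If $p=2$, we take
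\[
A(s)=\begin{pmatrix}\alpha&-\omega b^s\\ \omega b^{-s}&\alpha\end{pmatrix},\qquad v=(1,0),\qquad\Theta(y)=y,
\]
with $b>1$ so close to $1$ that $\max_s\|A(s)\|<K$. The eigenvalues of $A(s)$ are $\lambda$ and $\bar\lambda$, so $m_\mu(A(s))=0$. If $p=3$, we let $Q_s$ be the rotation by the angle $s$ about the first axis, and take
\[
A(s)=Q_s\begin{pmatrix}\alpha&-\omega&0\\ \omega&\alpha&0\\0&0&0\end{pmatrix}Q_s^\top,\qquad v=(0,0,1),\qquad\Theta(y)=\frac{y}{\sqrt{1+\|y\|^2}}.
\]
Here $\|A(s)\|=|\lambda|$, $A(0)v=0$ and $m_\mu(A(s))A(s)=0$. In both cases,
\begin{equation}\label{eq:resonance}
A(1)v\ne A(0)v,\qquad m_\mu(A(s))\big(A(s)v-A(0)v\big)=0\quad\text{for all }s.
\end{equation}
Let $\Sigma=\RR v$. In both cases, $\Theta(y)=y$ and $\jac\Theta(y)=I$ for $y\in A(0)\Sigma$.

\emph{Step 2: the vector field.} Let $(q_n)_{n\ge1}$ enumerate the rationals, and let $v'$ be a unit vector orthogonal to $v$. Let $B_n$ be the closed ball of center $z_n=q_nv+2^{-n}v'$ and radius $\rho_n=16^{-n}$. It is at distance at least $2^{-n-2}$ from $\Sigma$ and from all the other balls. Every point of $\Sigma$ is a cluster point of $(z_n)$.

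Fix a smooth function $\chi$ on $\RR$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $0\le\chi'\le1$. For positive numbers $\varepsilon_n\to0$ to be chosen, put
\[
\beta_n(x)=\chi\Big(\varepsilon_n\log\frac{\rho_n}{\|x-z_n\|}\Big),\qquad g_n(x)=\big(A(\beta_n(x))-A(0)\big)(x-z_n),
\]
with $\beta_n(z_n)=1$. These maps are smooth and vanish outside $B_n$. Define
\[
F_N(x)=\Theta\Big(A(0)x+\sum_{n\le N}g_n(x)\Big),\qquad F=\lim_{N\to\infty}F_N.
\]
The limit is uniform. On $B_n$, with $n\le N$, the argument of $\Theta$ is
\begin{equation}\label{eq:inner}
A(0)z_n+A(\beta_n(x))(x-z_n).
\end{equation}
Its Jacobian differs from $A(\beta_n(x))$ by at most $C_0\varepsilon_n$, where $C_0=\max_s\|A'(s)\|$. If $p=2$, we thus have $\|\jac F_N\|\le K$ on $B_n$ when $\varepsilon_n$ is small. If $p=3$, the vector \eqref{eq:inner} has norm at least $|\lambda|2^{-n-1}$, and $\|\jac\Theta(y)\|=(1+\|y\|^2)^{-1/2}$. So, on $B_n$,
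\[
\|\jac F_N\|\le\frac{|\lambda|+C_0\varepsilon_n}{\sqrt{1+|\lambda|^24^{-n-1}}}\le|\lambda|
\]
when $\varepsilon_n$ is small. Outside $B_1,\dots,B_N$, we have $\|\jac F_N\|\le\|A(0)\|\le K$. With this choice of $(\varepsilon_n)$, the fields $F_N$ and $F$ are $K$-Lipschitz.

For each $x$, the sequence $\jac F_N(x)$ is eventually constant. Call its limit $J(x)$. It equals $\jac F(x)$ when $x\notin\Sigma$. With $\beta=\sum_n\beta_n$, the estimates above give
\begin{equation}\label{eq:near}
J(x)-A(\beta(x))\to0\qquad\text{as }x\to\bar x,\text{ for every }\bar x\in\Sigma.
\end{equation}
Taking $x=z_n$, we see that $A(1)\in J^b_F(\bar x)$ for all $\bar x\in\Sigma$. But $F(x)=A(0)x$ on $\Sigma$ and $A(1)v\ne A(0)v$. The chain rule fails everywhere along $\Sigma$, so $F$ is not path differentiable.

\emph{Step 3: $\psi_\mu$ is $C^1$ outside the line $M=\{(x,-A(0)x):x\in\Sigma\}$.} Let $(x_k,c_k)\to(x,c)\notin M$ and $N_k\to\infty$. Let $X$ solve \eqref{eq:bias}, and let $X_k$ be the trajectory of $F_{N_k}+c_k$ starting at $x_k$. Then $X_k\to X$ uniformly on $[0,T]$. We claim that
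\begin{equation}\label{eq:L1}
\jac F_{N_k}\circ X_k\longrightarrow J\circ X\qquad\text{in }L^1([0,T]).
\end{equation}
If $F(x)+c=0$, then $X$ is constant and $x\notin\Sigma$. In that case $F_N=F$ on a fixed neighborhood of $x$ for large $N$, and the claim follows. Otherwise, the initial speeds are bounded below for large $k$. By Lemma \ref{lem:occupation}, $X_k$ and $X$ spend a time $O(16^{-N})$ in $\bigcup_{n>N}B_n$, uniformly in such $k$. At the remaining times, once $N_k\ge N$, the two sides of \eqref{eq:L1} are the values of the continuous map $\jac F_N$ at $X_k(t)$ and $X(t)$. Letting $k\to\infty$ and then $N\to\infty$ proves the claim.

Denote by $\psi_\mu^N$ the $C^1$ map associated with $F_N$. We have shown that $\jac\psi_\mu^{N_k}(x_k,c_k)\to\mathcal V_\mu(J\circ X)$ for all sequences as above. So $\jac\psi_\mu^N$ converges locally uniformly outside $M$. It follows that $\psi_\mu$ is $C^1$ there, with
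\begin{equation}\label{eq:jacobian}
\jac\psi_\mu(x,c)=\mathcal V_\mu(J\circ X).
\end{equation}

\emph{Step 4: limits of the Jacobian at $M$.} Let $(x_k,c_k)\notin M$ converge to $(\bar x,-F(\bar x))\in M$. Let $X_k$ now be the trajectory of $F+c_k$ starting at $x_k$, and put $\sigma_k=\|\dot X_k(0)\|$. Then $X_k\to\bar x$ uniformly on $[0,T]$. We show that $\beta$ is almost constant along $X_k$:
\begin{equation}\label{eq:oscillation}
\inf_{s\in[0,1]}\|\beta\circ X_k-s\|_{L^1([0,T])}\longrightarrow0.
\end{equation}
The infimum vanishes if $\sigma_k=0$, so assume $\sigma_k>0$. Fix $\eta>0$, let $C$ be the constant of Lemma \ref{lem:occupation}, and distinguish two cases.

Suppose first that $X_k$ meets only balls of radius $\rho_n\le\eta\sigma_k$. Their radii add up to at most $2\eta\sigma_k$. Hence $\beta\circ X_k=0$ outside a set of times of measure at most $2C\eta$.

Suppose next that $X_k$ meets a ball $B_n$ with $\rho_n>\eta\sigma_k$. This index $n$ tends to infinity with $k$, because $X_k\to\bar x\in\Sigma$. The trajectory has diameter at most $C\sigma_k\le C16^{-n}/\eta$, which is less than $2^{-n-2}$ for large $k$. It then meets no other ball, and $\beta\circ X_k=\beta_n\circ X_k$. Outside a set of times of measure at most $C\eta$, we have $\|X_k(t)-z_n\|\ge\eta\sigma_k$. The ratio of two such distances is at most $1+C/\eta$. On these times, $\beta\circ X_k$ therefore varies by at most $\varepsilon_n\log(1+C/\eta)$, which tends to $0$.

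The upper limit in \eqref{eq:oscillation} is thus at most $2C\eta$, and $\eta$ was arbitrary. By \eqref{eq:near} and \eqref{eq:oscillation}, a subsequence of $J\circ X_k$ converges in $L^1$ to a constant $A(s)$. In view of \eqref{eq:jacobian}, every cluster value of $\jac\psi_\mu$ at a point of $M$ has the form $\mathcal V_\mu(A(s))$.

The line $M$ has direction $(v,-A(0)v)$. By \eqref{eq:constant} and \eqref{eq:resonance}, all the matrices $\mathcal V_\mu(A(s))$ send this vector to $\bar\mu v$. Lemma \ref{lem:calculus}(iv) shows that $\psi_\mu$ is path differentiable. If $p=2$, then $\mathcal V_\mu(A(s))=(\bar\mu I\ \ 0)$ for all $s$. The Jacobian then extends continuously across $M$, and $\psi_\mu$ is $C^1$.
\end{proof}

\begin{remark}
The threshold is the same for $C^1$ regularity. Suppose that $KT<2\pi$ and that $\psi_T$ is $C^1$. By Lemma \ref{lem:linearization} and continuity, $\partial_c\psi_T(x,-F(x))$ stays in the compact set of invertible matrices $\{m_T(A):\|A\|\le K\}$. Almost everywhere, $\jac F(x)$ is the value of $(\partial_c\psi_T)^{-1}(\partial_x\psi_T-I)$ at $(x,-F(x))$, so $F$ is $C^1$. The planar example shows that this fails for every $KT>2\pi$.
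\end{remark}

\begin{remark}
Gradient fields have symmetric Jacobians, whose eigenvalues are real. For these fields, Proposition \ref{prop:identity} gives the converse at every horizon and in every dimension.
\end{remark}

\subsection{A field which is singular everywhere}

The fields constructed above are smooth outside a line. With one more dimension than the plane, and just past the threshold, no such partial regularity remains.

\begin{proposition}\label{prop:wild}
If $p\ge3$ and $KT>2\pi$, there is a $K$-Lipschitz field $F$ on $\RR^p$ such that $\psi_T$ is path differentiable and $J^c_F(x)$ is the same nontrivial segment for all $x$.
\end{proposition}

\begin{proof}
We may assume $p=3$, $T=2\pi$ and $K>1$. Identify $\RR^3$ with $\mathbb C\times\RR$, take the function $g$ of Lemma \ref{lem:vmo}, and set
\[
F(z,y)=(iz+\varepsilon g(y),\,0),\qquad\varepsilon=\sqrt{K^2-1}.
\]
This field is $K$-Lipschitz, and its Clarke Jacobian is a constant segment because $J^c_g\equiv[-1,1]$. For a bias $(c',c)\in\mathbb C\times\RR$, the state at time $2\pi$ is $(z+\varepsilon P(y,c),\,y+2\pi c)$, where
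\[
P(y,c)=\int_0^{2\pi}e^{-it}g(y+ct)\,dt.
\]
The change of variable $\xi=y+ct$ shows that $P$ is $C^1$ on $\{c\ne0\}$. There, for any constant $a$,
\[
\partial_yP(y,c)=\int_0^{2\pi}e^{-it}\big(g'(y+ct)-a\big)\,dt.
\]
By Lemma \ref{lem:vmo}(i), this tends to $0$ as $c\to0$, uniformly in $y$. Lemma \ref{lem:calculus}(iv), with $M=\{c=0\}$, shows that $P$ is path differentiable, and hence so is $\psi_T$.
\end{proof}

\section{Flows without parameters}\label{sec:free}

\subsection{Characterization up to a change of variables}

We return to \eqref{eq:ode} and describe all the Lipschitz fields whose flow is path differentiable.

\begin{theorem}\label{th:conjugacy}
Let $F$ be Lipschitz. The set $\mathcal T$ of times $t$ such that $\phi_t$ is path differentiable is a closed subgroup of $\RR$. Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] $\phi$ is path differentiable on $\RR^p\times\RR$;
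\item[(b)] $\mathcal T$ contains two nonzero times with irrational ratio;
\item[(c)] there are a path differentiable, bi-Lipschitz homeomorphism $h$ of $\RR^p$ and a Lipschitz, path differentiable field $G$ whose flow is $h\circ\phi_t\circ h^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $\mathcal T$ is a subgroup by the composition rule and Lemma \ref{lem:calculus}(ii). Since $\phi_t-\phi_s=\int_s^tF\circ\phi_u\,du$, we have
\[
\lip(\phi_t-\phi_s)\le\Big|\int_s^tKe^{K|u|}\,du\Big|.
\]
So $\mathcal T$ is closed, by Lemma \ref{lem:calculus}(i).

Clearly (a) implies (b). Under (b), we have $\mathcal T=\RR$. As in the smooth case \cite{Dor,Hart}, we average the flow:
\[
h=\frac1\tau\int_0^\tau\phi_s\,ds,\qquad\text{where }\tau>0\text{ and }e^{K\tau}<2.
\]
Then $\lip(h-\mathrm{id})\le e^{K\tau}-1<1$, so $h$ is a bi-Lipschitz homeomorphism. Both $h$ and $h^{-1}$ are path differentiable by Lemma \ref{lem:calculus}. From $h(\phi_t(x))=\tau^{-1}\int_t^{t+\tau}\phi_s(x)\,ds$ we get
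\[
\frac{d}{dt}h(\phi_t(x))=G\big(h(\phi_t(x))\big),\qquad G=\frac{\phi_\tau-\mathrm{id}}{\tau}\circ h^{-1}.
\]
The field $G$ is Lipschitz and path differentiable, which proves (c). Finally, (c) implies (a) by Theorem \ref{th:MP}(i), Lemma \ref{lem:calculus}(ii) and the composition rule.
\end{proof}

For a given field, the converse of Theorem \ref{th:main} can therefore fail only at isolated horizons.

\begin{corollary}
Let $F$ be $K$-Lipschitz and not path differentiable. The set of times $t$ such that $\psi_t$ is path differentiable is either $\{0\}$ or $\tau\mathbb Z$ with $\tau\ge2\pi/K$.
\end{corollary}

\begin{proof}
This set is a closed subgroup, by Theorem \ref{th:conjugacy} applied to \eqref{eq:extended}. It does not meet $(0,2\pi/K)$, by Theorem \ref{th:main}.
\end{proof}

\subsection{Perturbations of class $C^1$}

In the next statement, each perturbed flow is considered separately, as a function of the initial condition only. There is no restriction on the horizon.

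\begin{theorem}\label{th:perturbation}
Let $F$ be Lipschitz and let $T>0$. Then $F$ is path differentiable if and only if, for every compactly supported $C^1$ field $G$, the time $T$ map of $F+G$ is path differentiable.
\end{theorem}

\begin{proof}
The direct implication follows from Theorem \ref{th:MP}. Assume that $F$ is not path differentiable. We construct $G$ in three steps.

\emph{Step 1: reduction to a graph.} There is a curve $\gamma$ such that $\dot\gamma(r)$ is not strict for $F$ at $\gamma(r)$, for $r$ in a set of positive measure. On this set, $\dot\gamma\ne0$. Recall that an absolutely continuous function of one variable agrees, together with its derivative, with a $C^1$ function outside a set of arbitrarily small measure \cite[Section 6.6]{EG}. We may thus assume that $\gamma$ is $C^1$. Near a density point of the set, some coordinate of $\gamma$, say the first one, can serve as a parameter. After extending this arc, we obtain a $C^1$ map $\gamma\colon\RR\to\RR^p$ with $\pi(\gamma(r))=r$, where $\pi$ is the first coordinate. Using the approximation property again, we find a $C^1$ map $\eta\colon\RR\to\RR^p$ and a set $S$ of positive measure on which $F\circ\gamma=\eta$ and $\dot\gamma$ is not strict.

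\emph{Step 2: removing the resonance.} For $B\in\RR^{p\times p}$, let
\[
G_B(x)=-\eta(\pi x)+B\big(x-\gamma(\pi x)\big).
\]
Then $F+G_B$ vanishes on $\gamma(S)$. Fix $r\in S$ and put $v=\dot\gamma(r)$. Since $v$ is not strict, there is $A\in J^b_F(\gamma(r))$ such that $w=Av-\dot\eta(r)\ne0$. The matrix $A_B=A+\jac G_B(\gamma(r))$ belongs to $J^b_{F+G_B}(\gamma(r))$ and acts by
\[
A_Bu=Au-(\pi u)\dot\eta(r)+B\big(u-(\pi u)v\big).
\]
In particular, $A_Bv=w$ for all $B$. If $w$ is a multiple of $v$, then $e^{TA_B}v\ne v$ for all $B$. Otherwise $w-(\pi w)v\ne0$, so we can choose $B$ with $A_Bw=0$, and then $e^{TA_B}v=v+Tw\ne v$. In both cases, by continuity, $e^{TA_B}v\ne v$ for some rational matrix $B$.

By countability, there are a single matrix $B$, a number $\delta>0$ and a compact subset of $S$ of positive measure, still called $S$, with the following property. For $F_0=F+G_B$ and every $r\in S$,
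\begin{equation}\label{eq:delta}
\|e^{TA}\dot\gamma(r)-\dot\gamma(r)\|\ge2\delta\qquad\text{for some }A\in J^b_{F_0}(\gamma(r)).
\end{equation}
Here we used that \eqref{eq:delta} is a closed condition on $r$. Multiplying $G_B$ by a cutoff equal to $1$ near $\gamma(S)$, we may assume that it has compact support.

\emph{Step 3: creating nearby equilibria.} We choose disjoint closed intervals $I_n=[r_n-\rho_n,r_n+\rho_n]$, with $r_n\in S$, whose total length is less than the measure of $S$. To do so, fix a dense sequence in $S$, let $r_n$ be its first term outside $I_1,\dots,I_{n-1}$, and take $\rho_n>0$ small. The set $S'=S\setminus\bigcup_nI_n$ has positive measure. Since the intervals cover the dense sequence and $\rho_n\to0$, every point of $S'$ is a cluster point of $(r_n)$.

By \eqref{eq:delta}, there are points $x_n$ at which $F_0$ has a Jacobian $A_n$, with
\[
\|x_n-\gamma(r_n)\|\le\frac{\rho_n}{2n},\qquad\|e^{TA_n}\dot\gamma(r_n)-\dot\gamma(r_n)\|\ge\delta.
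\]
Let $\vartheta$ be a smooth function supported in the unit ball and equal to $1$ on the ball of radius $2/3$, and put
\[
G_1(x)=-\sum_n\vartheta\Big(\frac{x-\gamma(r_n)}{\rho_n}\Big)F_0(x_n).
\]
The terms have disjoint supports. Since $F_0(\gamma(r_n))=0$, we have $\|F_0(x_n)\|=O(\rho_n/n)$, so their $C^1$ norms tend to $0$. Thus $G_1$ is $C^1$ and compactly supported. It vanishes on $\gamma(S')$, and it equals $-F_0(x_n)$ near $x_n$.

Let $f$ be the time $T$ map of $F_0+G_1=F+G_B+G_1$. It fixes every point of $\gamma(S')$, so $(f\circ\gamma)'=\dot\gamma$ almost everywhere on $S'$. By Lemma \ref{lem:linearization}, $\jac f(x_n)=e^{TA_n}$. For each $r\in S'$, the set $J^b_f(\gamma(r))$ therefore contains a matrix $V$ with $\|V\dot\gamma(r)-\dot\gamma(r)\|\ge\delta$. Hence $f$ is not path differentiable.
\end{proof}

\begin{remark}[On the class of perturbations]
Perturbations with a H\"older derivative do not suffice, even for $p=1$. Let $d_j(x)$ be the $j$-th binary digit of $x$. Let $S$ be a Borel set such that $S$ and its complement both meet every interval in positive measure. Define $F$ by
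\[
F'=\mathbf 1_S+\sum_{k\ge1}3^{-k}d_{k^2}.
\]
The essential oscillation of $F'$ is at least $1/2$ on every interval, so $F$ is not path differentiable. Suppose that $F+G$ vanishes on a set of positive measure. Then $F'=-G'$ on a set of positive measure, and for all large $k$ this set contains two points at distance $2^{-k^2}$. Their digits of rank $k^2$ differ, so the values of $F'$ differ by at least $3^{-k}/2$, and $G'$ is not H\"older. Hence, if $G'$ is H\"older, the zeros of $F+G$ form a closed null set. Outside this set, the time $T$ map is $C^1$, by separation of variables. It is then path differentiable, because a real curve has zero velocity at almost every time that it spends in a null set.
\end{remark}

\section{Consequences: sensitivity inclusion and integral costs}\label{sec:consequences}

\subsection{Conservativity of the sensitivity inclusion}

Let $U(x,c)$ be the set of matrices $V_J(T)$ given by \eqref{eq:variational}, where $J$ ranges over the measurable selections $J(t)\in J^c_F(\psi_t(x,c))$. This is the output of the sensitivity inclusion of \cite{MP} for equation \eqref{eq:bias}. Resonance cannot hide a singularity from $U$, because selections may switch in time.

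\begin{proposition}\label{prop:sensitivity}
For every Lipschitz field $F$ and every $T>0$, the map $U$ is conservative for $\psi_T$ if and only if $F$ is path differentiable.
\end{proposition}

\begin{proof}
If $F$ is path differentiable, apply Theorem \ref{th:MP}(ii) to \eqref{eq:extended}. Conversely, assume that $U$ is conservative, and use the notation $x,v,w$ of Proposition \ref{prop:identity} along a curve $\gamma$. The chain rule along $(\gamma,-F\circ\gamma)$ shows that, for almost every $r$, all the elements of $U(x,-F(x))$ send $(v,-w)$ to $v$. The vector $w$ is the directional derivative of $F$ at $x$ along $v$. By the mean value theorem \cite[Proposition 2.6.5]{Clarke} and upper semicontinuity of $J^c_F$, there is $A_0\in J^c_F(x)$ with $A_0v=w$.

Let $A\in J^c_F(x)$ and $0<\delta<\min(T,2\pi/K)$. Take $J=A$ on $[0,\delta]$ and $J=A_0$ afterwards. The vector $u(t)=V_J(t)(v,-w)-v$ solves $\dot u=Ju+Jv-w$ with $u(0)=0$. Hence
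\[
0=u(T)=e^{(T-\delta)A_0}\,m_\delta(A)(Av-w).
\]
Both matrices are invertible, so $Av=w$.
\end{proof}

In the examples of Section \ref{sec:main}, the map $\psi_T$ thus has conservative Jacobians, but the sensitivity inclusion does not produce one.

\subsection{Integral and terminal costs}

Consider the loss
\[
L(x,c)=\int_0^T\ell(\psi_t(x,c))\,dt+\ell_T(\psi_T(x,c)).
\]
Let $\kappa$ be the least modulus of a nonzero complex root of $e^z=1+z$. Numerically, the corresponding roots are close to $2.089\pm7.461\,i$, and $\kappa\approx7.748$.

\begin{corollary}\label{cor:costs}
Let $F$ be a $K$-Lipschitz field on $\RR^p$ and let $T>0$.
\begin{itemize}
\item[(i)] $F$ is path differentiable if and only if $L$ is path differentiable for all linear $\ell$ and $\ell_T$.
\item[(ii)] If $KT<\kappa$, it suffices in (i) to consider $\ell_T=0$. This is false in general if $p=2$ and $KT>\kappa$, or if $p\ge3$ and $KT\ge\kappa$.
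\end{itemize}
\end{corollary}

\begin{proof}
The direct implication is Theorem \ref{th:MP}(iii). Let $\mu$ be the Lebesgue measure on $[0,T]$, so that
\[
m_\mu(\lambda)=\frac{e^{T\lambda}-1-T\lambda}{\lambda^2},\qquad m_T(\lambda)-\lambda m_\mu(\lambda)=T.
\]
The condition in (i) says that $\psi_T$ and $\psi_\mu$ are both path differentiable. By Proposition \ref{prop:identity}(ii), the vector $Av-w$ is then annihilated by $m_T(A)$ and by $m_\mu(A)$. The second identity gives $Av=w$, which proves (i). The zeros of $m_\mu$ are nonreal, and their least modulus is $\kappa/T$. So (ii) follows from Propositions \ref{prop:identity} and \ref{prop:resonant}.
\end{proof}

Finally, passing to continuous depth does not enlarge the class of activation functions which lead to a path differentiable model.

\begin{corollary}
Let $\varphi\colon\RR\to\RR$ be Lipschitz, acting entrywise on vectors, and fix $\bar z\in\RR^p$ and $T>0$. For the equation
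\[
\dot Z=W_2\,\varphi(W_1Z+a)+c,\qquad Z(0)=\bar z,
\]
the output $Z(T)$ is a path differentiable function of $(W_1,W_2,a,c)$ if and only if $\varphi$ is path differentiable.
\end{corollary}

\begin{proof}
Suppose that $\varphi$ is path differentiable. Trajectories stay bounded for bounded parameters, so Theorem \ref{th:MP} applies to the system extended by its parameters, after a smooth cutoff. Conversely, take for $W_1$ and $W_2$ the matrices whose only nonzero entry is a $1$ in position $(1,1)$. Then $X=Z_1+a_1$ solves the scalar equation $\dot X=\varphi(X)+c_1$ with $X(0)=\bar z_1+a_1$. The case $p=1$ of Theorem \ref{th:main} concludes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The hypothesis of the theorem of Marx and Pauwels is necessary in three senses: up to a change of variables, under $C^1$ perturbations, and in the presence of a bias. In the last case, a single flow map suffices to test it exactly in the range \eqref{eq:range}.

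We have not settled the case $p=2$, $KT=\kappa$ of Corollary \ref{cor:costs}(ii), for which our method would need a substitute for Lemma \ref{lem:circle}. It would also be interesting to know how large the singular set of a resonant planar field can be, and in particular whether Proposition \ref{prop:wild} really requires three dimensions.

\appendix

\section{Technical results}\label{sec:appendix}

The first lemma is the equality case of Yorke's bound in the plane. The use of Wirtinger's inequality follows \cite{BFM}.

\begin{lemma}[Orbits of minimal period]\label{lem:circle}
Let $G\colon\RR^2\to\RR^2$ be $1$-Lipschitz, and let $Y$ be a nonconstant $2\pi$-periodic solution to $\dot Y=G(Y)$. Then $Y$ traces a circle, and $G$ is affine on the closed disc that it bounds, with linear part $R$ or $-R$.
\end{lemma}

\begin{proof}
For $h\in\RR$, the function $Z=Y(\cdot+h)-Y$ has zero mean and satisfies $\|\dot Z\|\le\|Z\|$. Parseval's identity gives $\int_0^{2\pi}\|Z\|^2\le\int_0^{2\pi}\|\dot Z\|^2$, with equality only if $Z$ has no Fourier modes other than $\pm1$. So equality holds, and $\|\dot Z\|=\|Z\|$ everywhere. Since $h$ is arbitrary, $Y(t)=y_0+a\cos t+b\sin t$. The choice $h=\pi$ gives $\|\dot Y\|=\|Y-y_0\|$, that is, $\|a\|=\|b\|$ and $a\perp b$. Hence $Y$ traces a circle, on which $G(y)=\pm R(y-y_0)$. A $1$-Lipschitz map between Euclidean spaces which preserves the distance of two points is affine on the segment joining them. The formula therefore extends to every chord.
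\end{proof}

The second lemma says that a trajectory cannot linger in a ball which is small compared with its speed.

\begin{lemma}[Time spent in a ball]\label{lem:occupation}
There is a constant $C=C(K,T)$ with the following property. Let $F$ be $K$-Lipschitz, and let $X$ solve \eqref{eq:bias} on $[0,T]$ with $\sigma=\|\dot X(0)\|>0$. Then $X([0,T])$ has diameter at most $C\sigma$, and $X$ spends a time at most $C\rho/\sigma$ in any ball of radius $\rho$.
\end{lemma}

\begin{proof}
The velocity is Lipschitz, and $\|\ddot X\|\le K\|\dot X\|$ almost everywhere. So $\sigma e^{-KT}\le\|\dot X\|\le\sigma e^{KT}$, which bounds the diameter. Moreover, $\dot X/\|\dot X\|$ moves at speed at most $K$. On a time interval of length at most $1/K$, it stays within an angle $1$ of its initial value $\nu$, so that $\langle\dot X,\nu\rangle\ge\sigma e^{-KT}/2$. During this interval, $X$ spends a time at most $4e^{KT}\rho/\sigma$ in the ball. It remains to cover $[0,T]$ by $\lceil KT\rceil$ such intervals.
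\end{proof}

The last lemma combines classical facts on lacunary series and on vanishing mean oscillation.

\begin{lemma}[A function with maximal Clarke derivative]\label{lem:vmo}
Let $u(y)=\sum_{k\ge1}k^{-1}\cos(2^ky)$, the series converging in $L^2_{\mathrm{loc}}$, and let $g(y)=\int_0^y\sin u(\xi)\,d\xi$. Then:
\begin{itemize}
\item[(i)] $\inf_{a\in\RR}|I|^{-1}\int_I|g'-a|\to0$ as the length $|I|$ of the interval $I$ tends to $0$, uniformly in its position;
\item[(ii)] $J^c_g(y)=[-1,1]$ for every $y\in\RR$.
\end{itemize}
\end{lemma}

\begin{proof}
On an interval of length $2\pi2^{-N}$, the terms of index $k<N$ have total oscillation at most $2\pi2^{-N}\sum_{k<N}2^k/k$. The sum of the other terms has period $2\pi2^{-N}$, and its mean square on the interval is $\frac12\sum_{k\ge N}k^{-2}$. Both quantities tend to $0$. Every short interval lies in an interval of this type which is at most twice as long. So the property in (i) holds for $u$, and hence for every Lipschitz function of $u$. In particular it holds for $g'=\sin u$.

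The Fej\'er means of $u$ at $0$ tend to $+\infty$, so $u$ is not essentially bounded above. By periodicity of the tails of the series, the same is true on every interval $I$. Suppose that $u$ omits an interval $(a,b)$ almost everywhere on $I$, with $a>\operatorname{ess\,inf}_Iu$. The indicator of $\{u\ge b\}$ then agrees almost everywhere on $I$ with a Lipschitz function of $u$. Sliding a short interval from a density point of $\{u\le a\}$ to a density point of $\{u\ge b\}$, we find arbitrarily short intervals on which this indicator has mean $1/2$. This contradicts the first paragraph. The essential range of $u$ on $I$ therefore contains a half-line. So $g'$ has essential infimum $-1$ and essential supremum $1$ on every interval, which gives (ii).
\end{proof}

\end{document}
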